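# Limits of Message Passing for the Quenched Bethe Free Energy of the Random-Field Potts Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yasuda, Kataoka, and Tanaka proposed a message-passing approximation to the quenched Bethe free energy of pair-wise Markov random fields in random fields. In this paper, we prove that no refinement of such a method can be asymptotically exact in general, even for a uniform ferromagnet in i.i.d. Gaussian fields. We treat the Potts model with $q\ge3$ states, coupling $J$, and field variance $\sigma^2>0$ in two regimes. The first is maximum degree $\Delta$ with bounded $J$ and $J\Delta\ge C(1+\sigma)$. The second is maximum degree three and arbitrarily large girth, with large $J$ and $\sigma\le e^{-2J}$. In both regimes, we construct two graphs that message passing cannot distinguish, although their quenched free energies per variable differ by a constant. We also show that approximating the quenched free energy per variable within some constant is NP-hard. The results hold for the Bethe and the true free energy. For bounded $\sigma$, the first condition is optimal up to the constant $C$.

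## I. Introduction

The fixed points of loopy belief propagation (LBP) are the stationary points of the Bethe free energy of a Markov random field (MRF) [1]. In Bayesian signal processing, the observed data enter the MRF as random fields, so the typical performance of LBP is described by a quenched average. Yasuda, Kataoka, and Tanaka [2] used the replica cluster variation method [3] to derive a message-passing equation, called RLBP, for the quenched Bethe free energy of general pair-wise MRFs. RLBP has the same order of cost as LBP and is exact in the ferromagnetic mean-field model. At strong coupling, however, it departed from their numerical averages, even on random regular graphs. They attributed this mainly to their cluster decomposition of the replicated system. It is natural to ask whether a better decomposition, or a richer type of message, would remove the error.

Two obstacles are known, and each needs frustration to be put in by hand. The first is antiferromagnetic coupling, which makes the free energy hard to approximate and dependent on more than the local structure of the graph [4, 5]. The second is a field chosen by an adversary, which makes the ferromagnetic Potts model hard for $q\ge3$ [6–8]. This is the sense in which the random-field Potts model is usually called NP-hard [9]. Neither obstacle applies to a ferromagnet whose fields are i.i.d., symmetric among the states, and drawn after the graph is fixed.

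Several results for ferromagnets point the other way. The Bethe prediction is correct for the Ising model in a uniform field on locally tree-like graphs [10], and for the zero-field Potts model on regular locally tree-like graphs [11, 12]. The #BIS-hardness results for the zero-field Potts model [13, 14] concern errors far smaller than a constant per variable. For the Ising model in strong Gaussian fields there is an efficient algorithm [15], whose authors single out weak disorder as a challenge.

In this paper, we show that the quenched average itself creates frustration. Averaging over the fields turns a suitable ferromagnetic subgraph into an *antiferromagnetic* bond whenever $q\ge3$. In the two regimes of Theorems 1 and 2, this gives an unconditional lower bound for message passing and an NP-hardness result. Both regimes allow arbitrarily weak fields. To our knowledge, these are the first results of either kind for the ferromagnetic Potts model with i.i.d. fields.

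We borrow several ideas. Dahlhaus et al. [6] discovered that Potts energies with prescribed pinned spins need not be submodular. The use of expanders as large spins is standard [4, 14], as is the use of graph covers against local algorithms [16]. The selection of a phase by the total random field is due to Imry and Ma [17], and we quantify it by a uniform shift of the fields, in the spirit of Aizenman and Wehr [18].

Section II defines the model and the Bethe free energy. Section III states the theorems and presents the antiferromagnetic bond. Sections IV and V apply it to bounded-degree graphs and to graphs of large girth, respectively. Section VI contains concluding remarks, and the longer derivations are in the appendices.

## II. Bethe Free Energy in Random Fields

### A. Model Definition

Let $G(V,E)$ be a simple graph with $n$ vertices. Each vertex carries a color $S_i\in\{1,\dots,q\}$. With $d(a,a')=1-\delta_{a,a'}$, the Hamiltonian is

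$$H(\boldsymbol S;\boldsymbol h)=-\sum_{i\in V}h_i(S_i)+J\sum_{\{i,j\}\in E}d(S_i,S_j). \tag{1}$$

Here $J>0$, and the $h_i(a)$ are independent $\mathcal N(0,\sigma^2)$ variables. The inverse temperature is absorbed into $J$ and $\sigma$. This is the usual Gaussian random-field Potts model [9], a pair-wise MRF of the form treated in [2] with vector-valued fields.

The true free energy is $F(G)=-\ln\sum_{\boldsymbol S}e^{-H}$, and $[\cdots]$ denotes the average over the disorder. We often use the bound $[\|h_i\|_\infty]<q\sigma$.

### B. Bethe Free Energy

Let $b_i$ and $b_{ij}$ be one- and two-vertex beliefs satisfying the marginal constraints. Write $\mathrm{Ent}$ for entropy, $I$ for mutual information, and $\langle\cdot,\cdot\rangle$ for the inner product. The Bethe free energy $F_{\rm bethe}(G)$ is the minimum of

$$\mathcal F_G(b)=-\sum_{i}\big\{\langle h_i,b_i\rangle+\mathrm{Ent}(b_i)\big\}+\sum_{\{i,j\}}\big\{J\langle d,b_{ij}\rangle+I(b_{ij})\big\}. \tag{2}$$

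The same definition applies to general one- and two-vertex energies. The target of [2] is $[F_{\rm bethe}(G)]$.

Throughout, $F_*$ stands for either $F$ or $F_{\rm bethe}$. Both have the following properties.

- **(P1)** If one term of $H$ changes by at most $s$ in absolute value, then $F_*$ changes by at most $s$.
- **(P2)** $F_*\le\min_{\boldsymbol S}H$.
- **(P3)** Summing out a leaf, or a vertex of degree two with nonadjacent neighbors, leaves $F_*$ unchanged.

The first two are immediate, and the third is derived in Appendix A.

Let $u(b_i,b_j)\in[0,J]$ be the edge term of (2), minimized over $b_{ij}$, and put $\kappa=1-e^{-J}$. For every color $a$,

$$u(b_i,b_j)\ge\kappa\,(1-\langle b_i,b_j\rangle), \tag{3}$$

$$\big|u(b_i,b_j)-J(1-b_j(a))\big|\le J(1-b_i(a)). \tag{4}$$

For (3), the Gibbs variational principle relative to $b_i\otimes b_j$ gives $u\ge-\ln\{1-\kappa(1-\langle b_i,b_j\rangle)\}$. For (4), use the triangle inequality for $d$, with $I\ge0$ for the lower bound and $b_{ij}=b_i\otimes b_j$ for the upper bound.

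## III. Proposed Construction

### A. Main Results

Fix $q$, $J$, and $\sigma$. We say that a class of graphs is *obstructed* if there are constants $\varepsilon,c>0$ such that the following hold for both choices of $F_*$.

**(a)** For arbitrarily large $n$, the class contains two $n$-vertex graphs $G$ and $G'$ that are double covers of the same graph, have the same multiset of rooted balls of radius $c\ln n$, and satisfy
$$[F_*(G)]-[F_*(G')]>2\varepsilon n.$$

**(b)** Given a graph $G$ in the class, it is NP-hard to compute $[F_*(G)]$ within $\varepsilon n$.

In (b), the graph is the only input.

**Theorem 1.** *For every $q\ge3$ and $\bar J>0$ there is a constant $C=C(q,\bar J)$ with the following property. If $0<J\le\bar J$, $\sigma>0$, and $J\Delta\ge C(1+\sigma)$, then the class of graphs of maximum degree at most $\Delta$ is obstructed.*

**Theorem 2.** *For every $q\ge3$ there is a constant $J_0(q)$ with the following property. If $J\ge J_0$ and $0<\sigma\le e^{-2J}$, then, for every $\ell_0$, the class of graphs of maximum degree three and girth at least $\ell_0$ is obstructed. The constant $\varepsilon$ does not depend on $\ell_0$, and the graphs in (a) have girth at least $c\ln n$.*

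Consider any scheme that starts from identical messages, updates them in parallel by a common local rule, and outputs a sum of vertex and edge terms. On a cover, its messages are copies of those on the base graph. It therefore returns the same value on the two graphs in (a) after any number of iterations, and errs by more than $\varepsilon n$ on one of them. This applies to RLBP run in this way, and also to schemes whose messages are entire probability distributions.

The same bound holds for any function of the balls of radius $c\ln n$, whatever its computational cost. Statement (b) excludes every other polynomial-time method unless P = NP.

Known results show that the hypotheses cannot be weakened much. If $(\Delta-1)\tanh(J/2)<1$, LBP is a contraction, uniformly in the fields [19]. Averaging its $r$th iterate over the fields then gives $[F_{\rm bethe}]/n$ from balls of radius $O(r)$, with an error exponentially small in $r$. This covers both $J\Delta\le2$ and $\Delta=2$. Hence, for bounded $\sigma$, the condition in Theorem 1 is optimal up to a constant factor, and the degree in Theorem 2 is optimal. For $q=2$, the Bethe free energy can be approximated in polynomial time for arbitrary fields [20], so its average can be estimated by sampling.

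### B. Antiferromagnetic Link

We begin with an idealized system at zero temperature. A *pin* is a spin fixed to a uniformly random color, independently of all other pins. A *link* joins two spins $a,a'$ through two inner spins $x_1,x_2$ and four pins $y_1,z_1,y_2,z_2$. Its energy is

$$g(a,a')=\min_{x_1,x_2}\big\{2d(a,x_1)+U(x)+2d(x_2,a')\big\},$$

where

$$U(x)=26\,d(x_1,y_1)+21\,d(x_1,z_1)+31\,d(x_2,y_2)+21\,d(x_2,z_2)+18\,d(x_1,x_2).$$

The seven bonds are ferromagnetic and form a tree. We have $0\le g\le80$, and changing one argument changes $g$ by at most $2$.

**Lemma 1.** *There is a constant $g_0$ such that*
$$[g(a,a')]=g_0+\gamma\,\delta_{a,a'},\qquad\gamma=\frac{q-2}{q^4}.$$

*Proof.* If $x_k\notin\{y_k,z_k\}$, moving $x_k$ to $z_k$ gains at least $21$ and loses at most $20$. We may therefore assume $x_k\in\{y_k,z_k\}$. For two different states $x,x'$ of this kind,
$$U(x')-U(x)=5s_1+10s_2+18s_3,$$
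where $s_k=d(x'_k,y_k)-d(x_k,y_k)$ for $k=1,2$, and $s_3=d(x_1',x_2')-d(x_1,x_2)$. Since $(s_1,s_2)\ne(0,0)$, this difference has absolute value at least $5$, unless $(s_1,s_2,s_3)=\pm(-1,-1,1)$, when it is $\pm3$. In particular, $U$ has a unique minimizer $x^*$.

The two end bonds contribute at most $4$. Another state can thus compete with $x^*$ only on the event
$$\mathcal R=\{z_1=z_2,\ \text{and } y_1,y_2,z_1\text{ are distinct}\}.$$
On $\mathcal R$, we have $U(z)=57$ and $U(y)=60$, and the two mixed states have energies $65$ and $70$. The state $y$ beats $x^*=z$ exactly when $(a,a')=(y_1,y_2)$, and then it wins by $1$. In all cases, therefore,
$$g(a,a')=U(x^*)+2d(a,x_1^*)+2d(x_2^*,a')-\mathbf 1_{\mathcal R}\,\delta_{a,y_1}\delta_{a',y_2}.$$
By color symmetry, the averages of the first three terms do not depend on $(a,a')$. The last term has average $-\gamma\,d(a,a')$. ∎

For $q\ge3$, a link thus penalizes equal colors on average.

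### C. Reference Model

Let $\Gamma$ be an oriented multigraph, possibly with loops, which we call the *host*. Suppose it has $\nu$ vertices, $e(\Gamma)$ edges, and maximum degree at most $D$. Let $\mu(\Gamma)$ be the least number of monochromatic edges in a $q$-coloring of $\Gamma$.

The *reference model* has one spin for each host vertex and $m$ independent links for each host edge. Let $Y$ be its ground-state energy.

**Lemma 2.** $\big|[Y]-m\{g_0e(\Gamma)+\gamma\mu(\Gamma)\}\big|\le40\,\nu\sqrt{mD\ln q}$.

*Proof.* For a fixed coloring of the host, the energy is a sum of at most $mD\nu/2$ independent variables in $[0,80]$. By Lemma 1, the smallest of the means is $m\{g_0e(\Gamma)+\gamma\mu(\Gamma)\}$, and this bounds $[Y]$ from above. By Hoeffding's lemma, the expected largest downward deviation among the $q^\nu$ colorings is at most $40\sqrt{mD\nu/2}\sqrt{2\nu\ln q}$. ∎

We use two published results.

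**Hardness of coloring [21, 22].** For each $q\ge3$ there are $D_0$ and $\eta_0\in(0,1]$ such that computing $\mu(\Gamma)$ within $\eta_0\nu$ is NP-hard on simple graphs of maximum degree at most $D_0$. This is the inapproximability of maximum $q$-cut. The degree bound follows from the expander replacement of [21], with equality of two colors enforced by $K_{q+1}$ minus an edge.

**Ramanujan graphs [23].** For every prime $p\equiv1\pmod4$ there are arbitrarily large connected $(p+1)$-regular graphs, both bipartite and nonbipartite, whose girth is at least a constant times the logarithm of their size. All their eigenvalues other than $\pm(p+1)$ have modulus at most $2\sqrt p$.

Fix such a prime with $p+1\ge16q^2$, and set
$$D=\max(D_0,p+1),\qquad\delta=\gamma\eta_0/8,\qquad m_0=\lceil1600D\ln q/\delta^2\rceil.$$
These constants depend only on $q$.

In the next two sections we build graphs $G(\Gamma)$, carrying the model (1), such that

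$$\big|[F_*(G(\Gamma))]-c_*e(\Gamma)-t[Y]\big|\le\delta\,tm\nu,\qquad n\le B\,tm\nu. \tag{5}$$

Here $m\ge m_0$, and $t>0$, $B$, and $c_*$ do not depend on $\Gamma$. With $c_*'=c_*+tmg_0$, Lemma 2 then gives

$$\big|[F_*(G(\Gamma))]-c'_*e(\Gamma)-tm\gamma\mu(\Gamma)\big|\le2\delta\,tm\nu. \tag{6}$$

Put $\varepsilon=\delta/B$. An estimate of $[F_*]$ within $\varepsilon n$ determines $\mu(\Gamma)$ within $3\delta\nu/\gamma=3\eta_0\nu/8$. The slack allows the real constants in (6) to be replaced by fixed rational numbers. This proves (b).

For (a), suppose that two hosts have the same $\nu$ and $e(\Gamma)$, and that their values of $\mu$ differ by at least $\nu$. By (6), their quenched free energies differ by at least

$$(\gamma-4\delta)\,tm\nu\ge4\varepsilon n. \tag{7}$$

It remains to establish (5) and to exhibit such hosts.

## IV. Application to Bounded-Degree Graphs

In this section, we prove Theorem 1. Note that $\kappa\ge Je^{-\bar J}$.

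### A. Realization of the Pins

A large expander orders in a color selected by its own fields, and so acts as a pin.

**Lemma 3.** *For every $\delta'>0$ there is $C'=C'(q,\bar J,\delta')$ such that the following holds. Let $0<J\le\bar J$ and $\sigma>0$, and let $k,\tau$ be positive integers with $Jk\ge C'(1+\sigma)$. Then there is a $k$-regular graph $X$ with $\tau$ distinct terminal vertices. For each choice of $F_*$, the fields on $X$ determine a uniformly distributed color $\alpha$ and a number $\xi\ge0$ with $[\xi]\le\delta'J\tau$, which have the following property.*

*Join each terminal by one edge to an arbitrary Potts system $G_0$ with arbitrary fields, and call the result $G$. Obtain $G_0^\alpha$ by deleting $X$ and replacing each terminal by a spin fixed to $\alpha$. Then*
$$|F_*(G)-F_*(X)-F_*(G_0^\alpha)|\le\xi.$$

The proof is in Appendix B.

### B. Realization of the Free Spins

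Take $m=m_0$ and a simple host. The reference model has at most $2mD\nu$ free (unpinned) spins. The total bond weight at each of them is at most $L=2mD+72$. Set
$$\delta'=\frac{\delta}{(2q+50)D},\qquad s=\Big\lceil\frac{1+\sigma}{\delta'J}\Big\rceil,\qquad w=\lceil2e^{\bar J}Ls\rceil+2,\qquad t=Jsw.$$

We construct $G(\Gamma)$ as follows.

1. Each free spin becomes a clique of $w$ vertices.
2. A bond of weight $K$ between free spins becomes a fixed $Ks$-regular bipartite graph between their cliques.
3. A pin attached with weight $K$ becomes a copy of the graph of Lemma 3, with $k=\Delta-1$ and $\tau=Ksw$. Each vertex of the adjacent clique is joined to $Ks$ of its terminals, and each terminal is used once.

Clique vertices have degree at most $w+Ls=O((1+\sigma)/J)$, with a constant depending only on $q$ and $\bar J$. Thus, for large $C$, Lemma 3 applies and all degrees are at most $\Delta$. Also $n=O(\nu)$, which gives the second part of (5).

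Remove the expanders one at a time by Lemma 3. Their own free energies contribute $c_*e(\Gamma)$ on average, and their colors become independent pins. The pins of a link have total weight $99$, so the average error is at most $99\delta'tm\,e(\Gamma)\le50D\delta'tm\nu$.

Now consider any beliefs on the remaining system. For a clique $v$, let $\bar b$ be the mean of its beliefs, let $a_v$ maximize $\bar b$, and put $\rho_v=\sum_{i\in v}(1-b_i(a_v))$. Since $\|\bar b\|_2^2\le\bar b(a_v)$ and $1-\|b_i\|_2^2\le2(1-b_i(a_v))$,
$$\sum_{i<j}(1-\langle b_i,b_j\rangle)=\frac12\Big\{w^2(1-\|\bar b\|_2^2)-\sum_i(1-\|b_i\|_2^2)\Big\}\ge\frac{w-2}{2}\rho_v.$$
By (3), the edges inside the clique contribute at least $JLs\rho_v$.

By (4), all other edges, including those to pins, contribute at least $t$ times the reference energy of the coloring $(a_v)$, minus $JLs\sum_v\rho_v$. The edge terms therefore sum to at least $tY$. The same holds for spin configurations, regarded as point-mass beliefs, and monochromatic cliques attain $tY$.

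For either $F_*$, the fields and the entropy change this value by at most $\ln q+\|h_i\|_\infty$ per clique vertex. Their average effect is at most
$$q(1+\sigma)w\cdot2mD\nu\le2qD\delta'tm\nu.$$
Adding the two errors proves (5).

### C. Choice of the Two Covers

Let $\Gamma_0$ be a nonbipartite $(p+1)$-regular Ramanujan graph with $\nu_0$ vertices. Its largest Laplacian eigenvalue is at most $(p+1)(1+1/(2q))$. Applying this bound to the indicator vectors of the color classes shows that at most a fraction $(1+1/(2q))(1-1/q)$ of the edges can be bichromatic. Hence $\mu(\Gamma_0)\ge e(\Gamma_0)/(2q)\ge\nu_0$.

As the first host, take two disjoint copies of $\Gamma_0$. As the second, take the bipartite double cover of $\Gamma_0$, which has $\mu=0$. Lift the orientation of $\Gamma_0$ to both.

The two resulting graphs are double covers of $G(\Gamma_0)$. Since $\Gamma_0$ has logarithmic girth, both covering maps are isomorphisms on balls of radius $c\ln n$ for some $c>0$. Equation (7) completes the proof of Theorem 1. ∎

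## V. Application to Graphs of Large Girth

In this section, we prove Theorem 2. Each link will be a tree, and each host vertex will be an expander of large girth. We fix
$$C_1=3+D(1+\ln q),\qquad t=C_1/\delta.$$

### A. Realization of the Links

A deep binary tree amplifies arbitrarily weak fields.

**Lemma 4.** *For every $\theta>0$ there is $J_1(q,\theta)$ such that, for all $J\ge J_1$ and $0<\sigma\le1$, some complete binary tree has a root marginal $P$ with $[1-\max_aP(a)]\le\theta$.*

The proof is in Appendix C. The color that maximizes $P$ is almost surely unique and is uniformly distributed. It will serve as a pin.

Bonds are realized by paths. Put $\lambda(K)=(1-e^{-K})/(1+(q-1)e^{-K})$. Diagonalizing the transfer matrix shows that a path of $\ell$ edges without interior fields is equivalent, up to an additive constant, to one edge whose coupling $K'$ satisfies $\lambda(K')=\lambda(J)^\ell$. Since $-\ln\lambda(J)\sim qe^{-J}$, any fixed positive coupling is approached, as $J\to\infty$, by paths of length $O(e^J)$.

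A *tree link* is obtained from the link of Section III B by three replacements.

1. Each pin becomes the root of a tree from Lemma 4, with $\theta\to0$ as $J\to\infty$.
2. Each bond of weight $K$ becomes a path whose effective coupling tends to $tK$.
3. Each inner spin becomes two adjacent vertices, each carrying two of its four bonds.

The result is a tree of maximum degree three, whose two ends are leaves.

Suppose that the fields outside the four binary trees are set to zero, and sum out all vertices except the ends. We obtain an energy $\zeta+\tilde g(a,a')$. Here $\zeta$ collects the free energies of the four binary trees and the constants of the paths. The quantity $e^{-\tilde g}$ is a sum over the four inner vertices and the four roots, with each root weighted by its marginal $P$.

As $J\to\infty$, the function $\tilde g$ stays uniformly bounded. Moreover, the difference
$$e^{-\tilde g(a,a')}-\sum_{x_1,x_2}e^{-t\{2d(a,x_1)+U(x)+2d(x_2,a')\}}$$
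tends to zero in probability, uniformly in $0<\sigma\le1$. The sum lies between $e^{-tg}$ and $q^2e^{-tg}$. Consequently, for large $J$,

$$\big[\|\tilde g-tg\|_\infty\big]\le2\ln q+1. \tag{8}$$

### B. Realization of the Host Spins

Let $R$ be a bipartite $14$-regular Ramanujan graph with $N$ vertices, where $N$ is large, and put $m=\lfloor N/(2t(D+1))\rfloor\ge m_0$. From a perfect matching of $R$, select $D+1$ disjoint classes of $m$ edges each, and orient these edges.

Replace every vertex of $R$ by a path of $14$ vertices, one for each incident edge. The resulting graph $R'$ has maximum degree three, and its girth is at least that of $R$. The *block* $X$ is $R'$ with the selected edges deleted. The endpoints of those edges form the terminal set $T$. The block has $W=14N$ vertices, and $W\le56t(D+1)m$.

**Lemma 5.** *For every $\theta>0$ there is $J_2(q,\theta)$, independent of $N$, such that the following hold for the zero-field model on $X$ when $J\ge J_2$.*

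*(i) For all beliefs $b$ there is a color $a$ with*
$$\mathcal F_X(b)\ge2t\sum_{i\in T}(1-b_i(a))-\theta W.$$

*(ii) If $a(\boldsymbol S)$ is a most frequent color of $\boldsymbol S$, then*
$$\sum_{\boldsymbol S}\exp\Big\{-H(\boldsymbol S)+2t\sum_{i\in T}d(S_i,a(\boldsymbol S))\Big\}\le qe^{\theta W}.$$

The proof is in Appendix D. We take $\theta=1/(56t(D+1))$, so that $\theta W\le m$.

Label the host edges by $1,\dots,D+1$ so that each vertex has at most one outgoing and one incoming edge with each label. For a simple host, Vizing's edge coloring does this in polynomial time. To construct $G(\Gamma)$, take a copy $X_v$ of the block for each host vertex $v$. For every host edge $v\to v'$ and every selected edge $i\to j$ of the corresponding class, join $i\in X_v$ to $j\in X_{v'}$ by a tree link.

Each terminal is used at most once, so the maximum degree is three. If the links are regarded as edges, the projection onto $R'$ is locally injective. The girth of $G(\Gamma)$ is therefore at least that of $R$. Also $n\le Btm\nu$, where $B$ depends only on $q$, $J$, and $\sigma$.

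### C. Evaluation of the Free Energy

We prove (5) in three steps. All lower bounds required of $J$ depend only on $q$.

First, set the fields outside the binary trees to zero. This affects $O(e^Jm\nu)$ vertices, and $\sigma\le e^{-2J}$. By (P1), the average error is at most $m\nu$ for large $J$.

Second, reduce each tree link to a single edge by (P3), and replace $\tilde g$ by $tg$. The terms $\zeta$ contribute $c_*e(\Gamma)$ on average. By (8) and (P1), the average error is at most $D(1+\ln q)m\nu$.

Third, consider the remaining system of zero-field blocks joined by edges of energy $tg$. By (P2), its free energy is at most $tY$. For any colors $a_v,a_{v'}$ assigned to the blocks,
$$tg(S_i,S_j)\ge tg(a_v,a_{v'})-2t\,d(S_i,a_v)-2t\,d(S_j,a_{v'}).$$
Together with $I\ge0$ and Lemma 5(i), this gives $F_{\rm bethe}\ge tY-m\nu$. Together with Lemma 5(ii), it gives $F\ge tY-(m+\ln q)\nu\ge tY-2m\nu$.

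The total error is at most $C_1m\nu=\delta tm\nu$, which proves (5). For (b), we fix $N$ so large that the girth is at least $\ell_0$. The constant $\varepsilon=\delta/B$ does not depend on $N$.

For (a), we let $N\to\infty$ and use two hosts on two vertices $v,v'$, with all labels equal to $1$. The first has a loop at each vertex, so $\mu=2$. The second has the edges $v\to v'$ and $v'\to v$, so $\mu=0$.

Both resulting graphs are double covers of the graph built from one vertex with one loop. They have logarithmic girth, so their balls of radius $c\ln n$ are those of the common universal cover. Equation (7) completes the proof of Theorem 2. ∎

## VI. Conclusion and Remarks

We have shown that, in the regimes of Theorems 1 and 2, an error of order $n$ is unavoidable in evaluating the quenched Bethe free energy by message passing. No change of the cluster decomposition in [2] can remove it while the method remains local or, unless P = NP, runs in polynomial time. Large girth does not help.

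The hardness extends to typical samples. Both free energies are $\sqrt n$-Lipschitz in $\boldsymbol h$, so their variances are at most $\sigma^2n$. Suppose that a polynomial-time algorithm estimated $F_*$ within $\varepsilon n/2$, with probability $3/4$ over the fields, on every graph of an obstructed class. Running it on one sample would then give NP $\subseteq$ BPP.

The constant $\varepsilon$ is small and depends on the parameters, and our graphs are irregular and specially designed. The theorems therefore do not conflict with the good numerical agreement reported in [2]. They also do not cover the ordered-state interactions used in those experiments. We do not know whether statement (a) can hold on regular graphs of large girth.

## Appendix A: Derivation of Property (P3)

Only $F_{\rm bethe}$ needs an argument. Let $k$ have exactly two neighbors $i,j$. The entropic terms of (2) that involve $k$ are
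$$I(b_{ik})+I(b_{kj})-\mathrm{Ent}(b_k)=\mathrm{Ent}(b_i)+\mathrm{Ent}(b_j)-\max_\pi\mathrm{Ent}(\pi).$$
Here $\pi$ ranges over the laws of $(S_i,S_k,S_j)$ with marginals $b_{ik}$ and $b_{kj}$, and the Markov chain attains the maximum.

We may thus minimize over all $\pi$ with marginals $b_i$ and $b_j$, using the entropic term $I(\pi_{ij})-\mathrm{Ent}_\pi(S_k\mid S_i,S_j)$. Let $H_k$ be the part of the energy that involves $S_k$. Minimizing over the conditional law of $S_k$ leaves $I(\pi_{ij})$ plus the mean of $-\ln\sum_{S_k}e^{-H_k}$. This is the Bethe term of the new edge.

For a leaf $k$ attached to $i$, the entropic term is $-\mathrm{Ent}(S_k\mid S_i)$, and the same minimization applies.

## Appendix B: Proof of Lemma 3

Let $\theta\le\min(1/80,e^{-2\bar J}/8)$ be small in terms of $\bar J$ and $\delta'$, and then let $C'$ be large. In particular, $k\ge2000$.

By Friedman's theorem [24], for all large even $W$ there is a $k$-regular graph $X$ on $W$ vertices whose adjacency matrix $A$ has second eigenvalue at most $2\sqrt{k-1}+1\le k/20$. Below, $W\to\infty$ with all other parameters fixed.

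**Step 1: The graph orders.** Let $\bar b$ be the mean of the beliefs on $X$. Applying the eigenvalue bound to the vectors $(b_i(a))_i$ and summing over $a$ gives
$$\sum_{\{i,j\}}(1-\langle b_i,b_j\rangle)\ge\frac{19}{40}kW(1-\|\bar b\|_2^2)\ge\frac{kW}{4}\big(1-\max_a\bar b(a)\big).$$
Call beliefs, or a configuration, *$a$-ordered* if $\bar b(a)\ge1-\theta^2$.

With probability tending to one, $\sum_i\|h_i\|_\infty\le q\sigma W$, and then $F_*(X)\le q\sigma W$. By (3), the free energy restricted to states that are not ordered in any color is at least $(\kappa k\theta^2/4-\ln q-q\sigma)W$. For large $C'$, this exceeds $F_*(X)+W$.

**Step 2: The fields select one color.** Let $f(a)$ be the free energy restricted to $a$-ordered states. Adding $s>0$ to every $h_i(a)$ increases $f(a')-f(a)$ by at least $(1-2\theta^2)sW$ for each $a'\ne a$.

The empirical mean of the $h_i(a)$ is $\mathcal N(0,\sigma^2/W)$. It is independent of the deviations from that mean and of the fields of the other colors. Hence $|f(a)-f(a')|\le W^{1/4}$ has probability $O(W^{-1/4}/\sigma)$. The minimizer $\alpha$ of $f$ is almost surely unique, and it is uniform by symmetry.

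Let $B_0=\{i:\|h_i\|_\infty>Jk/16\}$. By Markov's inequality, each vertex belongs to $B_0$ with probability at most $\theta/2$, independently of the others. There is therefore an event $\Omega$, of probability tending to one, on which:

- $|B_0|\le\theta W$;
- the free energy restricted to states that are not $\alpha$-ordered is at least $F_*(X)+W^{1/4}-\ln q$.

The terminal edges contribute between $0$ and $J\tau$, so we may take $\xi=J\tau$ outside $\Omega$. We choose the terminals independently and uniformly at random. They are distinct with probability tending to one.

**Step 3: The true free energy.** Let $N_T$ be the number of terminals whose color is not $\alpha$, and let $\langle\cdot\rangle_X$ be the Gibbs average of the isolated graph $X$. Summing out $X$ gives the Boltzmann weight of $G_0^\alpha$, multiplied by $e^{-F(X)}$ and by a factor between $\langle e^{JN_T}\rangle_X^{-1}$ and $\langle e^{JN_T}\rangle_X$.

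We may thus take $\xi=\ln\langle e^{JN_T}\rangle_X$. On $\Omega$, Jensen's inequality bounds its average over the terminals by
$$\tau\ln\{1+\theta^2(e^J-1)\}+o(1)\le\theta^2e^{\bar J}J\tau+o(1).$$

**Step 4: The Bethe free energy.** Let $b$ minimize either $\mathcal F_X$ or $\mathcal F_G$. On $\Omega$, it is $\alpha$-ordered on $X$ as soon as $W^{1/4}-\ln q>J\tau$.

When all Boltzmann factors are positive, every minimizer of (2) comes from a fixed point of LBP [1]. Hence
$$b_i\propto e^{h_i}\prod_{j\in\partial i}M_{j\to i},\qquad M_{j\to i}(a)=1+(e^J-1)\pi_{j\to i}(a),$$
where $\pi_{j\to i}$ is the probability vector proportional to $b_j/M_{i\to j}$. All messages lie in $[1,e^J]$.

Call $j\in X$ *bad* if $1-b_j(\alpha)>\theta$. If $j$ is not bad, then $1-\pi_{j\to i}(\alpha)\le e^J\theta$. We have $Jx\le\ln(1+(e^J-1)x)\le Je^Jx$ on $[0,1]$, so for $a\ne\alpha$,
$$\ln\frac{M_{j\to i}(\alpha)}{M_{j\to i}(a)}\ge J(1-2e^{2J}\theta)\ge\frac34J.$$
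For any other message, this logarithm is at least $-J$.

Suppose that $i\in X\setminus B_0$ has at most $k/4$ bad neighbors. It has at most one neighbor outside $X$, so
$$\ln\frac{b_i(\alpha)}{b_i(a)}\ge\frac{9Jk}{16}-\frac{Jk}{4}-J-\frac{Jk}{8}\ge\frac{Jk}{8}.$$
For large $C'$, such a vertex is not bad.

Call a set $Q\subseteq X$ *self-supporting* if every vertex of $Q\setminus B_0$ has more than $k/4$ neighbors in $Q$. We have shown that the bad set is self-supporting. Its size is at most $\theta W$, because $b$ is $\alpha$-ordered.

Every self-supporting set with $|Q|\le W/20$ satisfies
$$\frac k4(|Q|-|B_0|)\le\mathbf 1_Q^{\mathsf T}A\mathbf 1_Q\le k|Q|\Big(\frac{|Q|}{W}+\frac1{20}\Big)\le\frac{k|Q|}{10},$$
and hence $|Q|\le2\theta W$. The union of two such sets is self-supporting and has size at most $4\theta W\le W/20$, so it is again such a set. The union $Q^*$ of all of them therefore has size at most $2\theta W$. It contains the bad set and depends only on the fields on $X$, not on the terminals or on $G_0$.

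Let $T$ be the terminal set. By (4), after optimizing the beliefs on the terminal edges, $\mathcal F_G$ and $\mathcal F_X+\mathcal F_{G_0^\alpha}$ differ by at most $J\sum_{i\in T}(1-b_i(\alpha))$. Evaluating this at a minimizer of each side shows that we may take
$$\xi=J(\theta\tau+|T\cap Q^*|).$$
Its average over the terminals is at most $3\theta J\tau$.

For small $\theta$ and large $W$, some choice of distinct terminals thus makes the sum of the two values of $[\xi]$ at most $\delta'J\tau$. ∎

## Appendix C: Proof of Lemma 4

Let $\Lambda_\ell\in\mathbb R^q$ be the effective field at the root of the tree of depth $\ell$, so that $P\propto e^{\Lambda_\ell}$. Then $\Lambda_0=h$ and
$$\Lambda_{\ell+1}=h+\Phi(\Lambda_\ell)+\Phi(\Lambda'_\ell),\qquad\Phi(\Lambda)(a)=\ln\Big\{\kappa e^{\Lambda(a)}+e^{-J}\sum_{a'}e^{\Lambda(a')}\Big\},$$
where the three summands are independent and $\Lambda_\ell'$ is a copy of $\Lambda_\ell$.

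Put $\omega_\ell=\Lambda_\ell(1)-\Lambda_\ell(2)$, and let $\hat\omega_\ell$ be the same difference for $\Phi(\Lambda_\ell)$. Both variables are symmetric, and $|\hat\omega_\ell|\le|\omega_\ell|$. If all coordinate differences of $\Lambda_\ell$ are at most $1$, the mean value theorem gives
$$|\hat\omega_\ell|\ge\frac{|\omega_\ell|}{1+qe/(e^J-1)},$$
so that $\hat\omega_\ell^2\ge0.95\,\omega_\ell^2$ for large $J$.

The indicator of the opposite case is at most the sum of the squared coordinate differences. With $v_\ell=[\omega_\ell^2]$, the Cauchy–Schwarz inequality therefore gives
$$[\hat\omega_\ell^2]\ge0.95\,\big(v_\ell-q^2[\omega_\ell^4]\big).$$

Let $v_*=1/(180q^2)$. Suppose that $v_\ell\le v_*$ and $[\omega_\ell^4]\le9v_\ell^2$. Then $[\hat\omega_\ell^2]\ge0.9v_\ell$, and independence gives
$$1.8v_\ell\le v_{\ell+1}\le2v_\ell+2,\qquad[\omega_{\ell+1}^4]\le3v_{\ell+1}^2+2[\omega_\ell^4]\le9v_{\ell+1}^2.$$
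Initially, $v_0=2\sigma^2\in(0,2]$ and $[\omega_0^4]=3v_0^2$. By induction, some depth $\ell$ satisfies $v_*<v_\ell\le3$ and $[\omega_\ell^4]\le9v_\ell^2$.

Choose $K$ with $qe^{-K}\le\theta/2$, and add $r$ further levels. If $\Phi$ were the identity on these levels, $\omega_{\ell+r}$ would be a sum of $2^r$ independent copies of $\omega_\ell$ and an independent Gaussian. By the Berry–Esseen theorem, we can fix $r=r(q,\theta)$ so that this sum lies in $[-K-1,K+1]$ with probability at most $\theta/(4q^2)$.

The added levels have a fixed number of inputs, whose coordinate differences have variance at most $3$. As $J\to\infty$, the map $\Phi$ tends to the identity, uniformly on sets with bounded coordinate differences. Hence, for large $J$ and uniformly in $\sigma$, the true $\omega_{\ell+r}$ is within $1$ of the sum, except with probability $\theta/(4q^2)$.

By a union bound, all coordinate differences exceed $K$ in absolute value with probability at least $1-\theta/2$. On that event, $1-\max_aP(a)\le qe^{-K}\le\theta/2$. ∎

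## Appendix D: Proof of Lemma 5

The block has at least $13N+6.5N\ge4W/3$ edges, and $2t|T|\le2N\le W/3$.

We first check its expansion. Since $(14-2\sqrt{13})/2>3$, every set $Q'$ of at most $N/2$ vertices of $R$ has at least $3|Q'|$ boundary edges. At least $2|Q'|$ of these survive the deletion of a matching.

Let $Q\subseteq X$ have at most $W/2$ vertices and $k$ boundary edges. It splits at most $k$ of the $14$-vertex paths. Let $Q'$ index the paths contained in $Q$. A surviving edge that leaves $Q'$ is either a boundary edge of $Q$ or ends on a split path, so $2|Q'|\le15k$. Therefore

$$|Q|\le14(|Q'|+k)\le120k. \tag{9}$$

**Proof of (i).** Put $\Sigma=\sum_{\{i,j\}}\langle d,b_{ij}\rangle$, and let $\bar b$ be the mean belief. Apply (9) to the level sets of $b_i(a)$ above and below a median, and sum over $a$. This gives
$$\sum_i\|b_i-\bar b\|_1\le240\sum_{\{i,j\}}\|b_i-b_j\|_1\le480\,\Sigma.$$

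Let $\mathrm{diag}(\bar b)$ be the law of two equal spins with marginal $\bar b$. Its mutual information is $\mathrm{Ent}(\bar b)$, and
$$\|b_{ij}-\mathrm{diag}(\bar b)\|_1\le2\langle d,b_{ij}\rangle+\|b_i-\bar b\|_1.$$
By uniform continuity, $\mathrm{Ent}$ and $I$ change by at most $\theta/3+C_2x$ when their argument moves by $x$ in $\ell^1$, for some $C_2=C_2(q,\theta)$. There are fewer than $3W$ such terms in (2). Hence, for some $C_3=C_3(q,\theta)$,
$$\mathcal F_X(b)\ge(J-C_3)\Sigma+\frac W3\mathrm{Ent}(\bar b)-\theta W.$$

Let $a$ maximize $\bar b$. Then $\mathrm{Ent}(\bar b)\ge-\ln\bar b(a)\ge1-\bar b(a)$, and so
$$2t\sum_{i\in T}(1-b_i(a))\le\frac W3\mathrm{Ent}(\bar b)+960\,t\Sigma.$$
Statement (i) follows for $J\ge C_3+960t$.

**Proof of (ii).** Suppose that $k$ spins differ from $a(\boldsymbol S)$. Every other color class has at most $W/2$ vertices, so (9) gives at least $k/240$ bichromatic edges. The sum in (ii) is thus at most $q(1+qe^{2t-J/240})^W$, which is at most $qe^{\theta W}$ for large $J$. ∎
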